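# Most bounded continuous vector fields on infinite-dimensional separable or reflexive spaces generate flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peano's existence theorem fails in every infinite-dimensional Banach space, and the generic existence theorem of Lasota and Yorke concerns initial data fixed in advance. Let $X$ be an infinite-dimensional Banach space which is separable, reflexive or of the form $C_0(L)$. We prove that, outside a $\sigma$-porous set, every bounded continuous vector field on $X$ has exactly one solution through every point and generates a continuous flow. For the same classes of spaces, in any dimension, we obtain the analogous result for bounded time-dependent fields. We also show that in these spaces most continuous descent fields for a continuous convex function bounded from below have a unique and stable trajectory from every point which is not a minimizer. These trajectories are minimizing if the function is coercive and Lipschitzian on bounded sets.

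*Mathematics Subject Classification.* 34G20, 34A12, 46B20, 54E52, 90C25.

*Key words and phrases.* Banach space, convex function, descent method, flow, Peano's theorem, porous set.

## 1. Introduction

A continuous descent method for a convex function $f$ on a Banach space $X$ is an equation $y'=V(y)$ in which $V$ never points in a direction of increase of $f$. Reich and Zaslavski [15] proved that, under mild assumptions on $f$ and for most such fields, $f$ tends to its infimum along every bounded trajectory defined on $[0,\infty)$. Their theorem takes the trajectory as given. In infinite dimensions this is a real hypothesis, because a continuous field may have no trajectories at all [10]. Can a typical continuous descent method actually be started from an arbitrary point, and does that point determine its course?

The same question arises for general differential equations. In finite dimensions, a classical theorem of Orlicz [12] says that a generic continuous equation has exactly one solution through every point. Its infinite-dimensional counterparts, beginning with that of Lasota and Yorke [11], deal, as far as we know, only with initial points which are prescribed in advance or are themselves generic. We prove existence, uniqueness and stability at all initial points simultaneously, for a class of spaces which contains all separable spaces, all reflexive spaces and all spaces $C_0(L)$. For autonomous equations we assume that the space is infinite-dimensional. For descent methods, the general statement concerns the points which are not minimizers.

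Our exceptional sets are $\sigma$-porous in the strong sense used in [14, 15]. A subset $P$ of a complete metric space is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that every closed ball of radius $r\le r_0$ contains a closed ball of radius $\alpha r$ disjoint from $P$. Countable unions of porous sets are called *$\sigma$-porous*. They are of the first Baire category.

The classical proofs approximate a continuous field by a locally Lipschitzian one. The size of the perturbations which the approximation tolerates depends on the initial point, and without compactness it need not have a positive lower bound. We overcome this by adding a continuous feedback of size at most $160\varepsilon$. Where the field is not too small, the feedback keeps every $\varepsilon$-perturbed trajectory as close as we wish to an unperturbed orbit, up to a change of time (Proposition 7.2). The constant $160$ depends neither on the field nor on the required accuracy, and this yields porosity.

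Section 2 reviews earlier work, and Section 3 states our three theorems. Section 4 contains a criterion for well-posedness. The feedback is constructed in Sections 5–7, and the theorems are proved in Sections 8 and 9.

## 2. Descent methods and generic solvability

All Banach spaces are real, and $B(x,r)$ denotes an open ball. Let $f:X\to\mathbb R$ be convex, continuous and bounded from below, with subdifferential $\partial f$. Following [13, 14, 15], let $\mathcal A_c$ be the set of continuous $V:X\to X$ which are bounded on bounded sets and satisfy $l(Vx)\le0$ for all $x\in X$ and $l\in\partial f(x)$. It is complete in the metric
$$\rho(V,W)=\sum_{i=1}^\infty 2^{-i}\frac{\rho_i(V,W)}{1+\rho_i(V,W)},\qquad \rho_i(V,W)=\sup_{\|x\|\le i}\|Vx-Wx\|.$$
A field $V\in\mathcal A_c$ is *regular* if for every $n$ there is $\delta>0$ such that $l(Vx)\le-\delta$ whenever $\|x\|\le n$, $f(x)\ge\inf f+1/n$ and $l\in\partial f(x)$. We call $f$ *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. We shall use the following special cases of two results of Reich and Zaslavski.

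**Theorem 2.1** ([14]; see [15, Theorem 2.2]). *If $f$ is coercive and Lipschitzian on bounded sets, then the fields which are not regular form a $\sigma$-porous subset of $\mathcal A_c$.*

**Theorem 2.2** ([15, Theorem 3.2]). *If $V\in\mathcal A_c$ is regular and $y:[0,\infty)\to X$ is a bounded solution of $y'=V(y)$, then $f(y(t))\to\inf f$.*

Further results on stability and on strong convergence appear in [1, 2].

As for existence, Godunov [9] showed that Peano's theorem fails in every infinite-dimensional Banach space. On every space with an infinite-dimensional separable quotient, Hájek and Johanis [10] constructed a continuous autonomous equation without any solutions. In the positive direction, Lasota and Yorke [11] proved that, for a prescribed initial condition, a generic continuous equation is solvable; see also Vidossich [19]. De Blasi and Myjak [7] studied generic flows in Banach spaces, and Brault and Lejay [6] treated generic pairs of a field and an initial point for rough equations. A modern finite-dimensional version of Orlicz's theorem is given by Bernard [5].

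## 3. Well-posed vector fields

A *curve* is an indefinite Bochner integral $y:[a,b]\to X$ of a bounded function. It is *short* if $b-a\le1$. It is an *$\varepsilon$-solution* of a field $V$ if $\|y'(t)-V(y(t))\|\le\varepsilon$ for a.e. $t$. For continuous $V$, the $0$-solutions are the ordinary $C^1$ solutions.

A continuous field $V:X\to X$ is *well posed* on an open set $\Omega$ if for every $x\in\Omega$ there are $T_x\in(0,\infty]$ and a solution $y_x:[0,T_x)\to\Omega$, with $y_x(0)=x$, such that:

**(W1)** every solution $y:[0,b]\to\Omega$ with $y(0)=x$ is a restriction of $y_x$;

**(W2)** if $b<T_x$ and $y_k:[0,b]\to X$ are $\varepsilon_k$-solutions with $\varepsilon_k\to0$ and $y_k(0)\to x$, then $y_k\to y_x$ uniformly on $[0,b]$.

If $T_x<\infty$ and $V$ is bounded along $y_x$, then $y_x(t)$ has a limit as $t\to T_x$. By (W1), this limit lies outside $\Omega$. In particular, $T_x=\infty$ when $V$ is bounded and $\Omega=X$.

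We use the following condition of Kadec type.

**(K)** There are a Lipschitzian convex function $g:X\to\mathbb R$, a set $\Gamma$ and a bounded linear operator $Q:X\to c_0(\Gamma)$ such that $x_k\to x$ whenever $g(x_k)\to g(x)$ and $Qx_k\to Qx$.

We call $X$ *admissible* if it satisfies (K) or is isometric to $C_0(L)$ for a locally compact Hausdorff space $L$. The second alternative includes $\ell_\infty$, $L^\infty[0,1]$ and all spaces of continuous functions on compact Hausdorff spaces. The next proposition is essentially known. Its reflexive case underlies Toruńczyk's construction of smooth partitions of unity [17].

**Proposition 3.1.** *Separable spaces and reflexive spaces satisfy* (K).

*Proof.* Suppose that $(z_n)$ is dense in $X$. Choose $\varphi_n\in X^*$ with $\|x\|=\sup_n|\varphi_n(x)|$ for all $x$, and put
$$Qx=(\varphi_n(x)/n)_n,\qquad g(x)=\sum_n\frac{2^{-n}}{1+\|z_n\|}\,\|x-z_n\|.$$
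If $Qx_k\to Qx$, then $\liminf_k\|x_k-z_n\|\ge\|x-z_n\|$ for every $n$. If also $g(x_k)\to g(x)$, then Fatou's lemma, applied to all terms but the $n$th, gives $\|x_k-z_n\|\to\|x-z_n\|$. Thus $\limsup_k\|x_k-x\|\le2\|x-z_n\|$ for every $n$, and $x_k\to x$.

A reflexive space has an injective bounded operator $Q$ into some $c_0(\Gamma)$ [3] and an equivalent locally uniformly convex norm $g$ [18]. If $g(x_k)\to g(x)$ and $Qx_k\to Qx$, then $(x_k)$ is bounded and $x$ is its only weak cluster point. Hence $x_k\to x$ weakly, and local uniform convexity gives convergence in norm. ∎

We write $C_b(E,X)$ for the space of bounded continuous maps from $E$ to $X$, with the supremum norm.

**Theorem 3.2.** *Let $X$ be an infinite-dimensional admissible Banach space. For every $V$ outside a $\sigma$-porous subset of $C_b(X,X)$, both $V$ and $-V$ are well posed on $X$. In particular, for every $x\in X$ the problem*
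$$y'=V(y),\qquad y(0)=x,$$
*has a unique solution, this solution is defined on $\mathbb R$, and the solutions form a continuous flow on $X$.*

**Theorem 3.3.** *Let $X$ be an admissible Banach space. For every $F$ outside a $\sigma$-porous subset of $C_b(\mathbb R\times X,X)$, the fields $\pm(1,F)$ are well posed on $\mathbb R\times X$. In particular, for every $(t_0,x_0)$ the problem*
$$y'=F(t,y),\qquad y(t_0)=x_0,$$
*has a unique solution, which is defined on $\mathbb R$ and depends continuously on $(t_0,x_0)$.*

**Theorem 3.4.** *Let $X$ be an admissible Banach space, let $f:X\to\mathbb R$ be convex, continuous and bounded from below, and put $\Omega_f=\{x:f(x)>\inf f\}$. For every $V$ outside a $\sigma$-porous subset of $(\mathcal A_c,\rho)$, the following assertions hold.*

(i) *$V$ is well posed on $\Omega_f$.*

(ii) *If $f$ is coercive and Lipschitzian on bounded sets, then $f(y_x(t))\to\inf f$ as $t\to T_x$, for every $x\in\Omega_f$. When $T_x<\infty$, $y_x(t)$ converges to a minimizer.*

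(iii) *If, in addition, all minimizing sequences of $f$ converge to a point $\bar x$, then exactly one solution on $[0,\infty)$ starts at each point of $X$. These solutions form a continuous semiflow, and all of them converge to $\bar x$.*

We do not know whether admissibility can be omitted from these theorems.

The proofs use three standard facts.

**(S1)** Let convex subsets $C(u)$ of a Banach space be given for $u$ in an open subset of $X$. If every point has a neighborhood on which the sets $C(u)$ have a common element, then $C$ has a locally Lipschitzian selection. This follows by taking a partition of unity. In particular, continuous maps are uniform limits of locally Lipschitzian ones [11].

**(S2)** A bounded locally Lipschitzian field generates a continuous flow $\Phi_t$. Every point has a neighborhood on which the maps $\Phi_t$, $0\le t\le2$, have a common Lipschitz constant. Indeed, the field is Lipschitzian near each compact arc, and Gronwall's inequality applies.

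**(S3)** If $h$ is convex and continuous and $y$ is a curve, then $h\circ y$ is Lipschitzian, and for a.e. $t$ we have $(h\circ y)'(t)=l(y'(t))$ for all $l\in\partial h(y(t))$. This holds because $(h-l)\circ y$ has a minimum at $t$; compare [15, Proposition 3.1].

## 4. A criterion for well-posedness

A *time change* on $[0,b]$, where $b\le1$, is a Lipschitzian function $s$ with $s(0)=0$ and $1/2\le s'\le2$ a.e. We say that $V$ is *$\eta$-guided* on a set $G$ if the following two conditions hold:

- $\|V\|$ is bounded above and bounded away from zero on $G$.
- There are $\varepsilon>0$ and a continuous flow $\Phi$ on $X$ such that every $\varepsilon$-solution $y:[0,b]\to G$ of $V$ with $b\le1$ satisfies, for some time change $s$,
$$\|y(t)-\Phi_{s(t)}(y(0))\|\le\eta,\qquad t\in[0,b].\tag{4.1}$$

**Proposition 4.1.** *Let $\Omega$ be the union of open sets $\Omega_1\subset\Omega_2\subset\cdots$ in a Banach space $X$. If $V:X\to X$ is continuous and is $1/n$-guided on $\Omega_n$ for every $n$, then $V$ is well posed on $\Omega$.*

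*Proof.* Denote by $\Phi^m$ the flow associated with $\Omega_m$. Let $C\subset\Omega$ be compact. Choose $n$ and $r>0$ with $B(x,3r)\subset\Omega_n$ for all $x\in C$, and put
$$b_C=\min\Big\{1,\ \frac r{1+\sup_{\Omega_n}\|V\|}\Big\}.$$
Fix $x\in C$ and $b\le b_C$. Every $1$-solution on $[0,b]$ which starts in $B(x,r)$ stays in $B(x,2r)$.

Let $y_k:[0,b]\to X$ be $\varepsilon_k$-solutions with $\varepsilon_k\to0$ and $y_k(0)\to x$. Such sequences exist: take the solutions from $x$ of locally Lipschitzian approximations of $V$. For $m\ge n$, the functions $t\mapsto\Phi^m_{s(t)}(x)$, with $s$ a time change, form a compact subset of $C([0,b],X)$. By (4.1), all but finitely many $y_k$ lie within $2/m$ of this set. Hence $(y_k)$ is relatively compact. Passing to the limit in the integral equation shows that its cluster points are solutions starting at $x$.

Let $y$ and $\tilde y$ be two solutions on $[0,b]$ starting at $x$, and let $s_m,\tilde s_m$ be their time changes for $\Phi^m$. Interchanging the solutions if necessary, we have $s_m(b)\le\tilde s_m(b)$ for infinitely many $m$. For these $m$, the map $\sigma_m=\tilde s_m^{-1}\circ s_m:[0,b]\to[0,b]$ is $4$-Lipschitzian and $\|y-\tilde y\circ\sigma_m\|\le2/m$. A subsequence converges to a Lipschitzian function $\sigma$ with $\sigma(0)=0$ and $y=\tilde y\circ\sigma$. Differentiation gives
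$$V(y(t))=\sigma'(t)V(y(t))\quad\text{a.e.}$$
Since $V$ has no zero in $\Omega_n$, we get $\sigma(t)=t$ and $y=\tilde y$. Thus there is exactly one solution on $[0,b]$ starting at $x$, and every sequence $(y_k)$ as above converges to it.

Local existence and uniqueness yield a maximal solution $y_x$ satisfying (W1). To obtain (W2), take $C=y_x([0,b])$ and apply the preceding conclusion on consecutive intervals of length at most $b_C$. ∎

## 5. Holding functionals nearly constant

In this section $Y$ is an arbitrary Banach space, $B$ is its open unit ball, and $Z$ is a closed subspace of finite codimension. It is essential that the bounds $2$ and $40$ below depend on neither $Z$ nor $\delta$.

**Lemma 5.1.** *For every $\delta>0$ there is a continuous $H_1:Y\to Y$ with $\|H_1\|\le2$ such that every short curve $y:[a,b]\to Y$ with $\operatorname{dist}(y'-H_1(y),Z)\le1$ a.e. satisfies $\operatorname{dist}(y(b)-y(a),Z)<\delta$.*

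*Proof.* We may assume $Z\ne Y$. Let $\varphi_1,\dots,\varphi_m$ be a basis of $Z^\perp$ consisting of functionals of norm one. Choose $C$ with $\sum|a_i|\le C\|\sum a_i\varphi_i\|$ for all scalars $a_i$. By duality, $\operatorname{dist}(u,Z)\le C\max_i|\varphi_i(u)|$. For $\lambda>0$ put
$$G(u)=-\frac1\lambda\sum_i\cos(\lambda\varphi_i(u)),\qquad \ell(u)=G'(u)=\sum_i\sin(\lambda\varphi_i(u))\,\varphi_i\in Z^\perp.$$
By (S1) there is a continuous $H_1$ with $\|H_1\|\le2$ and $\ell(u)(H_1(u))<-2\|\ell(u)\|+1/\lambda$.

For a curve as in the statement, $(G\circ y)'\le-\|\ell(y)\|+1/\lambda$. Since $|G|\le m/\lambda$, integration gives
$$\int_a^b|\sin(\lambda\varphi_i(y))|\,dt\le C\int_a^b\|\ell(y)\|\,dt\le\frac{C(2m+1)}\lambda.$$
Moreover, $|\varphi_i(y')|\le3$ and
$$\frac d{dt}\Big(\varphi_i(y)-\frac{\sin(2\lambda\varphi_i(y))}{2\lambda}\Big)=2\sin^2(\lambda\varphi_i(y))\,\varphi_i(y').$$
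Therefore $|\varphi_i(y(b)-y(a))|\le(1+6C(2m+1))/\lambda$. It remains to take $\lambda$ large. ∎

We can hold a convex function nearly constant at the same time, by adding barriers which act only in the directions of $Z$.

**Lemma 5.2.** *Let $g:Y\to\mathbb R$ be convex and $1$-Lipschitzian, and let $\delta>0$. There is a continuous $H:B\to Y$ with $\|H\|\le40$ such that every short $1$-solution $y:[a,b]\to B$ of $H$ satisfies*
$$\operatorname{dist}(y(b)-y(a),Z)\le\delta,\qquad|g(y(b))-g(y(a))|\le\delta.$$

*Proof.* It suffices to treat $\delta\le1$ and to obtain $3\delta$ in the second estimate. Put $r=\delta/10$ and $\xi=r^2/12$. Let $H_1$ be given by Lemma 5.1 with accuracy $\xi$.

*Construction.* For $c\in\delta\mathbb Z$ consider the open convex sets
$$K_c=\{u:\|u\|<2,\ g(u)<c\},\qquad D_c=K_c+Z,$$
and define
$$d_c(u)=\inf\{\|z\|:z\in Z,\ u-z\in K_c\},\qquad u\in D_c.$$
This function is convex and $0\le d_c(u)\le\|u\|+2$, so it is continuous. By (S1), on the open set $\{u\in D_c:d_c(u)<6r\}$ there is a continuous map $z_c$ with
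$$z_c(u)\in Z,\qquad\|z_c(u)\|<6r,\qquad u-z_c(u)\in K_c.$$
Choose a continuous $\beta:\mathbb R\to[-1,1]$ which equals $-1$ on $[1,2]$, equals $1$ on $[3,4]$, and vanishes outside $(0,5)$. Put $\zeta_c(u)=\min\{1,\operatorname{dist}(u,Y\setminus D_c)/r\}$. Define
$$h_c(u)=\frac6r\,\zeta_c(u)\,\beta\Big(\frac{d_c(u)}r\Big)z_c(u)$$
on the domain of $z_c$, and $h_c=0$ elsewhere. Then $h_c:Y\to Z$ is continuous and $\|h_c\|\le36$.

If $u\in B$ and $h_c(u)\ne0$, then $0<d_c(u)<5r$, whence $c\le g(u)\le c+\delta/2$. So only finitely many $h_c$ are nonzero on $B$, and at most one is nonzero at each point. Set $H=H_1+\sum_ch_c$.

*Verification.* Let $y:[a,b]\to B$ be a short $1$-solution of $H$. Since the $h_c$ take values in $Z$, Lemma 5.1 gives
$$\operatorname{dist}(y(t)-y(t'),Z)<\xi\qquad\text{for all }t,t'\in[a,b].\tag{5.1}$$
This proves the first estimate.

Suppose that $|g(y(b))-g(y(a))|>3\delta$. We can then label the endpoints $y_-,y_+$ and choose $c\in\delta\mathbb Z$ so that $g(y_-)\le c-\delta$ and $g(y_+)\ge c+\delta$. We have $B(y_-,\delta)\subset K_c$. By (5.1), $B(y(t),9r)\subset D_c$ for all $t$. Hence $\zeta_c(y(t))=1$, and $d_c\le4$ on $B(y(t),9r)$. Also,
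$$d_c(y_-)=0,\qquad d_c(y_+)\ge10r.\tag{5.2}$$

The Lipschitz constant of $d_c$ may be large, so we compare $d_c$ with the $1$-Lipschitzian convex function
$$e(u)=\operatorname{dist}(u,K'),\qquad K'=\{k\in K_c:\operatorname{dist}(k-y_-,Z)<\xi\}.$$
We claim that
$$d_c(u)-r/2\le e(u)\le d_c(u)\qquad\text{for }u=y(t).\tag{5.3}$$
By (5.1), $K_c\cap(u+Z)\subset K'$, which gives the second inequality. For the first, let $k\in K'$. There is $w$ with $\|w\|<2\xi$ and $u+w-k\in Z$, so $d_c(u+w)\le\|u-k\|+2\xi$. The point $u$ is a convex combination of $u+w$ and $u-(r/\xi)w\in B(u,9r)$, in which the latter point has weight at most $\xi/r$. Consequently
$$d_c(u)\le\|u-k\|+2\xi+4\xi/r\le\|u-k\|+r/2,$$
and (5.3) follows.

Suppose now that $u=y(t)$, $r\le d_c(u)\le4r$ and $l\in\partial e(u)$. Since $u-z_c(u)\in K'$, we have $l(z_c(u))\ge e(u)\ge r/2$. Thus $l(h_c(u))\le-3$ if $d_c(u)\in[r,2r]$, and $l(h_c(u))\ge3$ if $d_c(u)\in[3r,4r]$. In both cases $\|y'-h_c(y)\|\le3$ a.e. and $\|l\|\le1$. By (S3), $e\circ y$ is nonincreasing while $d_c\circ y\in[r,2r]$, and nondecreasing while $d_c\circ y\in[3r,4r]$.

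In view of (5.3), the continuous function $d_c\circ y$ can neither rise from $r$ to $2r$ nor fall from $4r$ to $3r$. This contradicts (5.2), whichever of the two endpoints comes first. ∎

## 6. A patching lemma

Averaging local feedbacks by a partition of unity could destroy their effect. Instead we switch between them across hypersurfaces which all relevant curves cross at a definite rate. The well-ordering argument below comes from the proof of Stone's paracompactness theorem [16]. The use of ordered patches with transversal boundaries is related to the patchy vector fields of Ancona and Bressan [4].

**Lemma 6.1.** *Let $E,Y$ be Banach spaces, let $\Omega\subset E$ be open, let $M\ge2$ and $\kappa>0$, and let $\mathcal C$ be a family of short $M$-Lipschitzian curves in $\Omega$. Suppose that for each $x\in\Omega$ we are given:*

- *an open neighborhood $O_x\subset\Omega$ of $x$ and a number $\Lambda_x>0$;*
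- *a functional $\varphi_x\in E^*$ such that $\varphi_x(y'(t))\ge1/2$ for every $y\in\mathcal C$ and a.e. $t$ with $y(t)\in O_x$;*
- *continuous maps $U_{x,\delta}:O_x\to Y$, $\delta>0$, with $\|U_{x,\delta}\|\le\kappa$.*

*Then there is a continuous $U:\Omega\to Y$, each value of which is a multiple by a number in $[0,1]$ of a value of some $U_{x,\delta}$, with the following property. The domain of every $y\in\mathcal C$ can be divided into consecutive closed intervals $J_1,\dots,J_p$, with associated $x_i\in\Omega$ and $\delta_i>0$, so that:*

(a) *$y(J_i)\subset O_{x_i}$;*

(b) *either $|J_i|\le\delta_i$, or $U\circ y=U_{x_i,\delta_i}\circ y$ on $J_i$;*

(c) *$\sum_i\Lambda_{x_i}\delta_i\le1$.*

*Proof.* Well-order $\Omega$. For $n\in\mathbb N$ and $x\in\Omega$, let $S_{n,x}$ consist of those $u$ for which $x$ is the first point with $u\in O_x$, and for which $B(u,5/n)\subset O_x$. We disregard the empty sets. The sets $S_{n,x}$ cover $\Omega$, and for fixed $n$ they lie at distance at least $5/n$ from each other.

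Enumerate $\mathbb N\times\mathbb Q$ as $(n_j,q_j)$, $j\ge1$, and put
$$\psi_{j,x}(u)=\operatorname{dist}(u,S_{n_j,x})+4M|\varphi_x(u)-q_j|-\frac1{n_j},\qquad\psi_j=\min\Big\{\frac1{n_j},\ \inf_x\psi_{j,x}\Big\}.$$
The inequality $\psi_{j,x}(u)<1/n_j$ forces $\operatorname{dist}(u,S_{n_j,x})<2/n_j$. Hence a set of diameter at most $1/n_j$ meets $\{\psi_{j,x}<1/n_j\}$ for at most one $x$, and in that case it is contained in $O_x$. In particular, $\psi_j$ is continuous. The open sets $\{\psi_j<0\}$ cover $\Omega$.

Put $k_j=2\lceil n_jM\rceil$. We claim that for $y\in\mathcal C$:

$(*)$ the function $\psi_j\circ y$ takes each value less than $1/n_j$ at most $k_j$ times, and for $0<w<1/n_j$ the set $\{|\psi_j\circ y|\le w\}$ has measure at most $k_jw$.

To see this, divide the domain of $y$ into $k_j/2$ intervals of length at most $1/(n_jM)$. On each of them, either $\psi_j\circ y\equiv1/n_j$, or $y$ stays in one $O_x$ and $\psi_j\circ y=\min\{1/n_j,\psi_{j,x}\circ y\}$. In the second case $\varphi_x\circ y$ is strictly increasing. The derivative of $\psi_{j,x}\circ y$ is at most $-M$ while $\varphi_x(y)<q_j$, and at least $M$ afterwards. This proves $(*)$.

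Now set
$$N_j=1+k_1+\dots+k_j,\qquad\delta_{j,x}=\frac{2^{-j-1}}{N_j^2\Lambda_x},$$
and choose $w_{j,x}>0$ smaller than each of $\delta_{j,x}/N_j,\ 1/n_1,\dots,1/n_j$. Let
$$\theta_{j,x}=\min\{-\psi_{j,x},\psi_1,\dots,\psi_{j-1}\},\qquad C_{j,x}=\{\theta_{j,x}>0\}.$$
The open sets $C_{j,x}$ are pairwise disjoint, and $\overline{C_{j,x}}\subset O_x$. They form a locally finite family in $\Omega$: the set $\{\psi_m<0\}$ misses $C_{j,x}$ for $j>m$, and for each fixed $j$ a small ball meets at most one $C_{j,x}$. Therefore the formula
$$U=\min\{1,\theta_{j,x}/w_{j,x}\}\,U_{x,\delta_{j,x}}\ \text{ on }C_{j,x},\qquad U=0\ \text{ elsewhere},$$
defines a continuous map on $\Omega$.

Let $y:[a,b]\to\Omega$ belong to $\mathcal C$. By compactness, its range lies in $\bigcup_{j\le m}\{\psi_j<0\}$ for some $m$. For $j\le m$, the zeros of $\psi_1\circ y,\dots,\psi_j\circ y$ cut $(a,b)$ into at most $N_j$ open intervals. Call such an interval a *$j$-interval* if on it $\psi_j\circ y<0$ and $\psi_i\circ y>0$ for all $i<j$. The $j$-intervals, $j\le m$, are disjoint and cover $[a,b]$ up to a finite set. By connectedness, $y$ maps each $j$-interval into a single $C_{j,x}$.

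Cut this $j$-interval further at the times when $|\psi_i\circ y|=w_{j,x}$ for some $i\le j$. By $(*)$, this produces at most $2N_j$ pieces. To the closure of each piece attach $x$ and $\delta_{j,x}$. Then (a) holds.

If $|\psi_i\circ y|>w_{j,x}$ on a piece for all $i\le j$, then $U=U_{x,\delta_{j,x}}$ along its closure. Otherwise $|\psi_i\circ y|<w_{j,x}$ throughout the piece for some $i\le j$, and its length is at most $k_iw_{j,x}\le\delta_{j,x}$. This proves (b). Finally, the $j$-intervals produce at most $2N_j^2$ pieces in all, so their contribution to the sum in (c) is at most $2^{-j}$. ∎

## 7. Construction of the feedback

We first confine all perturbed motions to arbitrarily small sets. The variable $\tau$ serves as a clock.

**Proposition 7.1.** *Let $Y$ be admissible, with open unit ball $B$, and let $\eta>0$. There is a continuous $H:\mathbb R\times B\to Y$ with $\|H\|\le40$ such that every short curve $(\tau,y):[a,b]\to\mathbb R\times B$ with*
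$$1/2\le\tau'\le2,\qquad\|y'-H(\tau,y)\|\le1\quad\text{a.e.}\tag{7.1}$$
*satisfies $\|y(b)-y(a)\|\le\eta$.*

*Proof.* If $Y=C_0(L)$, put $\lambda=2\pi/\eta$ and $H(\tau,y)=-2\sin(\lambda y)$, computed pointwise. For $k\in L$, the function $u(t)=y(t)(k)$ satisfies $|u'+2\sin\lambda u|\le1$. It cannot pass upwards through a value where $\sin\lambda u=1$, or downwards through a value where $\sin\lambda u=-1$. Hence $|u(b)-u(a)|\le\eta$.

Now let $Y$ satisfy (K). After scaling, $g$ and $Q=(Q_\gamma)_{\gamma\in\Gamma}$ are $1$-Lipschitzian. Put
$$\Delta(x,u)=\max\{|g(x)-g(u)|,\ \|Qx-Qu\|\}\le\|x-u\|.$$
Let $r(x)$ be the supremum of those $r\in(0,1]$ for which $\{u\in Y:\Delta(x,u)<r\}$ has norm diameter at most $\eta$. By (K), $r(x)>0$. By the triangle inequality, $r(x)\le r(u)+\Delta(x,u)$. For $x\in B$ define
$$\Gamma_x=\{\gamma:|Q_\gamma x|\ge r(x)/100\},\qquad Z_x=\bigcap_{\gamma\in\Gamma_x}\ker Q_\gamma.$$
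The set $\Gamma_x$ is finite, so $Z_x$ has finite codimension.

Apply Lemma 6.1 to $\Omega=\mathbb R\times B$ with the maximum norm. Let $\mathcal C$ consist of all short curves $(\tau,y)$ in $\Omega$ with $1/2\le\tau'\le2$ and $\|y'\|\le41$. At a point $(s,x)$, use the neighborhood $\mathbb R\times(B\cap B(x,r(x)/100))$, the first coordinate functional, and the number $4100/r(x)$. As the local map with parameter $\delta$, use the field of Lemma 5.2 for $Z_x$, $g$ and $\delta$. Let $H$ be the resulting map.

Let $(\tau,y)$ satisfy (7.1), and put $r_0=r(y(a))$. It suffices to show that $\Delta(y(t),y(a))<r_0/2$ for all $t$. Suppose not. After shortening the curve, we may assume that this quantity is at most $r_0/2$ on $[a,b]$, with equality at $b$.

The curve belongs to $\mathcal C$. Take the intervals $J_i$, the points $(s_i,x_i)$ and the numbers $\delta_i$ of Lemma 6.1. By (a),
$$r(x_i)\le r_0+r_0/2+r(x_i)/100,$$
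so $r(x_i)\le2r_0$. Then (c) gives
$$\sum_i41\delta_i\le r_0/50.\tag{7.2}$$
By (b) and Lemma 5.2, the increments over $J_i$ of $g\circ y$ and of $Q_\gamma y$, $\gamma\in\Gamma_{x_i}$, have absolute value at most $41\delta_i$. In particular, $|g(y(b))-g(y(a))|\le r_0/50$.

Fix $\gamma\in\Gamma$. On every $J_i$ with $\gamma\notin\Gamma_{x_i}$ we have $|Q_\gamma y|\le r(x_i)/50\le r_0/25$. If there are such intervals, $Q_\gamma y$ therefore changes by at most $2r_0/25$ between the beginning of the first and the end of the last. Its increments over the intervals before and after this period, or over all intervals if there is no such period, are controlled by (7.2). Thus
$$|Q_\gamma(y(b)-y(a))|\le2r_0/25+r_0/50=r_0/10.$$
Hence $\Delta(y(b),y(a))\le r_0/10$, a contradiction. ∎

We now use this confinement transversally to a flow.

**Proposition 7.2.** *Let $E$ be a Banach space, let $\Omega\subset E$ be open, let $V_0:E\to E$ be bounded and locally Lipschitzian, and let $\varepsilon,\eta>0$. Suppose that for each $x\in\Omega$ we have $\|V_0x\|\ge400\varepsilon$ and are given $\varphi_x\in E^*$ such that*
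$$\varphi_x(V_0x)=1,\qquad\|\varphi_x\|=1/\|V_0x\|,\qquad\ker\varphi_x\text{ is admissible}.\tag{7.3}$$
*Then there is a continuous $U:\Omega\to\bigcup_x\ker\varphi_x$ with $\|U\|\le160\varepsilon$ and the following property: every continuous field $W$ which satisfies $\|W-V_0-U\|\le\varepsilon/2$ on a set $G\subset\Omega$ is $\eta$-guided on $G$.*

If $E$ is admissible, functionals as in (7.3) always exist. Indeed, (K) passes to closed subspaces, so under (K) the Hahn–Banach theorem suffices. In $C_0(L)$, take a multiple of the evaluation at a point $k$ where $|V_0x|$ attains its maximum. Its kernel is isometric to $C_0(L\setminus\{k\})$.

*Proof.* Let $\Phi$ be the flow of $V_0$, and let $\mathcal C$ be the family of short $161\varepsilon$-solutions of $V_0$ in $\Omega$. These curves have a common Lipschitz constant. For $x\in\Omega$ put
$$v_x=V_0x,\qquad P_xu=u-\varphi_x(u)v_x.$$
Then $P_x$ is a projection onto $\ker\varphi_x$, with $\|P_x\|\le2$ and $P_xv_x=0$.

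By (S2), we can choose $L_x\ge1$ and then $R_x\in(0,\varepsilon)$ so that $B(x,R_x)\subset\Omega$, the maps $\Phi_t$, $0\le t\le2$, are $L_x$-Lipschitzian on this ball, and
$$\|V_0-v_x\|\le\omega_x:=\min\{\varepsilon,\ \eta/(4L_x)\}\quad\text{on }B(x,R_x).$$
Put $O_x=B(x,R_x/5)$. While a curve $y\in\mathcal C$ is in $O_x$, we have $\|y'-v_x\|\le162\varepsilon$, and hence
$$1/2\le\varphi_x(y')\le3/2,\qquad\|P_xy'\|\le324\varepsilon.\tag{7.4}$$
Let $H_{x,\delta}$ be given by Proposition 7.1 for the space $\ker\varphi_x$ and accuracy $\delta$. Define
$$U_{x,\delta}(u)=4\varepsilon\,H_{x,\delta}\Big(\varphi_x(u),\frac{P_x(u-x)}{4\varepsilon}\Big)\quad(u\in O_x),\qquad\Lambda_x=\frac{648\,\varepsilon L_x}\eta.$$
Lemma 6.1 yields a continuous $U:\Omega\to\bigcup_x\ker\varphi_x$ with $\|U\|\le160\varepsilon$.

A field $W$ as in the statement is bounded and bounded away from zero on $G$. Its $\varepsilon/2$-solutions in $G$ are $\varepsilon$-solutions of $V_0+U$. So it remains to prove (4.1) for an $\varepsilon$-solution $y:[0,b]\to\Omega$ of $V_0+U$ with $b\le1$.

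Such a curve belongs to $\mathcal C$. Take $J_i,x_i,\delta_i$ from Lemma 6.1, and define $s$ by $s(0)=0$ and $s'=\varphi_{x_i}(y')$ on $J_i$. By (7.4), $s$ is a time change.

Let $[t_0,t_1]\subset J_i$, and write $x=x_i$, $\delta=\delta_i$ and $\sigma=s(t_1)-s(t_0)$. We claim that
$$\|y(t_1)-y(t_0)-\sigma v_x\|=\|P_x(y(t_1)-y(t_0))\|\le324\,\varepsilon\delta.\tag{7.5}$$
If $|J_i|\le\delta$, this follows from (7.4). Otherwise $U=U_{x,\delta}$ along $y$ on $J_i$. In that case $\tau=\varphi_x(y)$ and $z=P_x(y-x)/(4\varepsilon)$ satisfy
$$z'-H_{x,\delta}(\tau,z)=\frac1{4\varepsilon}P_x\big[(V_0(y)-v_x)+(y'-V_0(y)-U(y))\big].$$
The right-hand side has norm at most $1$. Proposition 7.1 gives $\|z(t_1)-z(t_0)\|\le\delta$, and (7.5) follows.

Next, $\sigma\|v_x\|\le\|y(t_1)-y(t_0)\|\le2R_x/5$, and $\|V_0\|\le\frac32\|v_x\|$ on $B(x,R_x)$. Hence the orbit $\Phi_t(y(t_0))$, $0\le t\le\sigma$, stays in this ball, and
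$$\|\Phi_\sigma(y(t_0))-y(t_0)-\sigma v_x\|\le\omega_x\sigma.$$
Together with (7.5), this gives
$$L_x\|y(t_1)-\Phi_\sigma(y(t_0))\|\le\frac\eta2\Lambda_x\delta+\frac\eta4\sigma.\tag{7.6}$$

Fix $t\in[0,b]$ and consider $w(t')=\Phi_{s(t)-s(t')}(y(t'))$ for $t'\in[0,t]$. If $J_i\cap[0,t]=[t_0,t_1]$, then $w(t_1)$ and $w(t_0)$ are the images of $y(t_1)$ and $\Phi_\sigma(y(t_0))$ under $\Phi_{s(t)-s(t_1)}$. So $\|w(t_1)-w(t_0)\|$ is bounded by the right-hand side of (7.6). Summing over $i$ and using (c), we obtain
$$\|y(t)-\Phi_{s(t)}(y(0))\|=\|w(t)-w(0)\|\le\frac\eta2+\frac\eta4s(t)\le\eta.\qquad∎$$

## 8. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Fix $n$. We show that the fields which are not $1/n$-guided on $X$ form a porous subset of $C_b(X,X)$.

Since $X$ is infinite-dimensional, its closed unit ball admits a continuous retraction onto the unit sphere [8]. Extend this retraction by the identity to a continuous map $R:X\to X\setminus B(0,1)$. Given $V\in C_b(X,X)$ and $r>0$, put
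$$V_1x=\frac r4\,R\Big(\frac{4Vx}r\Big).$$
Then $\|V_1x\|\ge r/4$ for all $x$, and $\|V_1-V\|\le r/2$.

Choose a locally Lipschitzian $V_0$ with $\|V_0-V_1\|\le r/8$, and put $\varepsilon=r/3200$. Then $\|V_0x\|\ge400\varepsilon$ for all $x$. Let $U$ be given by Proposition 7.2 with $\Omega=X$ and $\eta=1/n$. The closed ball with center $V_0+U$ and radius $r/6400$ consists of $1/n$-guided fields. It lies within distance $r$ of $V$, because $\|V_0+U-V\|\le r/2+r/8+r/20$. This proves porosity.

By Proposition 4.1, the fields which are not well posed on $X$ form a $\sigma$-porous set. So does the image of this set under the isometry $V\mapsto-V$. Outside the union of the two sets, solutions exist for all times because $V$ is bounded. The group law follows from uniqueness, and joint continuity follows from (W2). ∎

*Proof of Theorem 3.3.* For $N\ge1$ let $\|(t,x)\|_N=\max\{N|t|,\|x\|\}$. Since $\|\cdot\|_1\le\|\cdot\|_N\le N\|\cdot\|_1$, a field which is $\eta$-guided for $\|\cdot\|_N$ is also $\eta$-guided for $\|\cdot\|_1$.

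Fix $n$, and let $F\in C_b(\mathbb R\times X,X)$ and $r\in(0,1]$. Put $\varepsilon=r/400$ and $N=\|F\|+1$. Choose a locally Lipschitzian $F_0$ with $\|F_0-F\|\le\varepsilon$. In the norm $\|\cdot\|_N$, every value of $V_0=(1,F_0)$ has norm $N\ge400\varepsilon$, and the functional $(t,x)\mapsto t$ satisfies (7.3) at every point.

Proposition 7.2, with $\eta=1/n$, gives a feedback of the form $U=(0,U_0)$ with $\|U_0\|\le160\varepsilon$. If $\|F_1-F_0-U_0\|\le r/800$, then $(1,F_1)$ is $1/n$-guided on $\mathbb R\times X$ and $\|F_1-F\|\le r$. Thus the maps $F$ for which $(1,F)$ is not $1/n$-guided for $\|\cdot\|_1$ form a porous set.

By Proposition 4.1, $(1,F)$ is well posed for all $F$ outside a $\sigma$-porous set. The reflection $t\mapsto-t$ turns $-(1,F)$ into $(1,\check F)$, where $\check F(t,x)=-F(-t,x)$. Since $F\mapsto\check F$ is a surjective isometry, the theorem follows. ∎

## 9. Proof of Theorem 3.4

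We may assume that $X\neq\{0\}$.

(i) Let $G_n$ be the set of those $x$ for which $\|x\|<n$, $f(x)>\inf f+2/n$, and $f$ is $n$-Lipschitzian on some neighborhood of $x$. Put
$$\Omega_n=\{x:\operatorname{dist}(x,X\setminus G_n)>1/n\}.$$
Both $(G_n)$ and $(\Omega_n)$ are increasing sequences of open sets with union $\Omega_f$. By Proposition 4.1, it suffices to show, for each $n$ with $\Omega_n\ne\emptyset$, that the fields which are not $1/n$-guided on $\Omega_n$ form a porous subset of $\mathcal A_c$.

Fix $z$ with $f(z)\le\inf f+1/n$. Given $V\in\mathcal A_c$ and $r\in(0,1]$, set
$$\mu=\frac r{2(\|z\|+n+1)},\qquad\varepsilon=\frac\mu{401n^2}.$$
We first tilt $V$ towards $z$, a device taken from [13, 14]. Let $\pi$ be the radial retraction onto the closed ball of radius $n$, and put
$$V_1x=V(\pi x)+\mu(z-\pi x).$$
This field is bounded and continuous. For $x\in G_n$ and $l\in\partial f(x)$ we have $\|l\|\le n$ and
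$$l(V_1x)\le\mu(f(z)-f(x))\le-\mu/n=-401n\varepsilon.\tag{9.1}$$
In particular, $\|V_1x\|\ge401\varepsilon$ on $G_n$.

Choose a locally Lipschitzian $V_0$ with $\|V_0-V_1\|\le\varepsilon$. Apply Proposition 7.2 with $\Omega=G_n$ and $\eta=1/n$ to obtain $U$. On $G_n$ we have $\|V_0+U-V_1\|\le161\varepsilon$. Hence, by (9.1), for $x\in G_n$ and $l\in\partial f(x)$,
$$l(V_0x+Ux)<0,\qquad\|V_0x+Ux-Vx\|\le\mu(\|z\|+n)+161\varepsilon\le r/2.$$
Let $\zeta(x)=\min\{1,n\operatorname{dist}(x,X\setminus G_n)\}$, and define
$$W=(1-\zeta)V+\zeta(V_0+U)\ \text{ on }G_n,\qquad W=V\ \text{ elsewhere}.$$
Then $W\in\mathcal A_c$, $\rho(W,V)\le r/2$, and $W=V_0+U$ on $\Omega_n$.

If $W_1\in\mathcal A_c$ and $\rho(W_1,W)\le2^{-n-2}\varepsilon$, then $\rho(W_1,V)\le r$ and $\rho_n(W_1,W)\le\varepsilon/2$. So $W_1$ is $1/n$-guided on $\Omega_n$. The ratio $2^{-n-2}\varepsilon/r$ depends on neither $V$ nor $r$, which proves (i).

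(ii) By Theorem 2.1, we may add the fields which are not regular to the exceptional set. By (S3), $f$ is nonincreasing along solutions. Thus $y_x$ is bounded by coercivity, and $V$ is bounded along it. If $T_x=\infty$, Theorem 2.2 applies. If $T_x<\infty$, then, as noted in Section 3, $y_x(t)$ converges to a point outside $\Omega_f$, that is, to a minimizer.

(iii) The point $\bar x$ is the only minimizer, and the sets $\{f\le\inf f+\delta\}$ shrink to $\bar x$ as $\delta\to0$. By (ii), $y_x(t)\to\bar x$ as $t\to T_x$, for every $x\ne\bar x$.

We claim that $V\bar x=0$. Otherwise put $v=V\bar x$, choose $\varphi\in X^*$ with $\varphi(v)=1$, and choose a ball about $\bar x$ on which $\varphi\circ V>0$. For small $\delta>0$, the trajectory from $\bar x+\delta v$ stays in this ball, since it stays in a small sublevel set of $f$. Along it $\varphi$ increases from the value $\varphi(\bar x)+\delta$. This contradicts its convergence to $\bar x$.

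Put $T_{\bar x}=0$, and extend $y_x$ by the constant $\bar x$ for $t\ge T_x$ whenever $T_x<\infty$. This gives a solution on $[0,\infty)$ from every point. It is unique, because $f$ cannot increase along a solution and so no solution leaves $\bar x$.

Finally, let $(t_k,x_k)\to(t,x)$. If $t<T_x$, then $y_{x_k}(t_k)\to y_x(t)$ by (W2). If $t\ge T_x$, take any $b\in[0,T_x)$, or $b=0$ when $x=\bar x$. Then
$$\limsup_kf(y_{x_k}(t_k))\le\lim_kf(y_{x_k}(b))=f(y_x(b)).$$
The right-hand side can be made arbitrarily close to $\inf f$. Hence $(y_{x_k}(t_k))$ is a minimizing sequence, and it converges to $\bar x=y_x(t)$. The semiflow is therefore continuous. ∎
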